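# Learning the Slope of Demand in a Network of Cournot Economies: Multimarket Contact and the Limits to Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms in a network of linear Cournot markets learn both the intercept and the slope of demand. Each firm has quadratic costs, serves at least two markets, and bears a local cost shock from each of them. These shocks are bounded, i.i.d. over time, uncorrelated across markets and of equal variance. A firm estimates the slope in one market by truncated instrumental variables, using the shocks from its other markets. When sign constraints on quantities and prices are ignored, learning converges almost surely on every such network, and the limit is determined by a convex quadratic program. All firms learn the true slopes if and only if no two firms meet in two markets.

With identical markets and firms, the complete network leads to the cartel price. With $J$ firms and $M\ge J$ markets, no network has an average price below that of $1+\sqrt J$ Cournot competitors per market. Steiner systems, when they exist, are exactly the price-minimizing networks. As $M$ grows with $J$ fixed, the bound on the number of competitors falls to $(1+\sqrt J)/2$, which is sharp when $J$ is a square.

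**Keywords:** Cournot competition, misspecified learning, multimarket contact, instrumental variables, networks

## 1 Introduction

Connecting markets is usually thought to make them more competitive. Each new link gives some consumers another supplier, and in a Cournot-Nash equilibrium more suppliers mean lower markups. This argument presumes that firms with little information find their way to that equilibrium.

Kreuzmair (2024) supports the presumption in a network of linear Cournot markets. Firms that see only prices and their own sales learn the Cournot-Nash quantities, and the network affects how quickly they do so. These firms, however, are told the slope of demand. That paper argues that this is harmless, since unobserved rivals only shift the intercept. Yet the slope is what determines a firm's markup. This paper asks what happens when firms must estimate it.

To estimate a slope, a firm needs variation in its own output. We add local cost shocks, which may be arbitrarily small. A shock in one market changes the marginal cost of every firm present there, and hence that firm's output in all its markets. A firm can therefore use the shocks from its other markets as an instrument. We keep linear demand and quadratic costs, ignore sign constraints, and assume that every firm serves at least two markets and that the local shocks are uncorrelated with equal variance. There are three main results.

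First, learning converges almost surely, on every such network and from all admissible initial beliefs (Theorem 1). The difficulty is that the bias of each estimate depends on how strongly rivals respond to their shocks, which depends on their own estimates. We show that this feedback descends a convex function built from the overlaps between firms.

Second, all firms learn the true slopes exactly when no two of them meet in two markets (Theorem 2). A rival met twice shares part of the firm's instrument and tends to cut output when the firm does. The firm attributes the whole price increase to its own cut and overestimates its market power. With identical markets and firms, the complete network ends at the cartel price.

Third, no choice of network escapes this effect (Theorem 3, again for identical markets and firms). Sparse networks have few rivals per market, and in dense networks the same rivals meet repeatedly. With $J$ firms and at least as many markets, at most $1+\sqrt J$ effective competitors per market are possible on average. If there is a network in which all firms serve equally many markets and each pair of markets has exactly one firm in common, then such networks are precisely the best ones. With nine firms and very many markets, the best attainable average price approaches the duopoly price.

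Learning with a model that omits competitors goes back to Kirman (1975). Tuinstra (2004) and Bischi et al. (2007) give firms the local slope. Cooper et al. (2015) show that a duopoly that estimates it can reach a continuum of outcomes, and Baek et al. (2026) obtain supracompetitive limits after an initial exploration phase. Wu and Zeevi (2026) obtain Nash prices under independent persistent exploration. Chu et al. (2026) prove convergence to Nash under a stability condition in a class of games that includes dynamic Cournot competition.

The idea that correlated experiments bias slopes and raise prices appears in Hansen et al. (2021). The closest result is that of Light and Wang (2026). They prove that price setters with exogenously correlated experiments converge to a conjectural variations equilibrium, under stability conditions on demand. Here the variation comes from profit maximization, so its size is itself learned, and no stability condition is needed. Because the network generates the correlation, we can also compare all networks.

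That multimarket contact softens competition was suggested by Edwards (1955) and is documented for airlines by Evans and Kessides (1994) and Ciliberto and Williams (2014). The standard explanation, due to Bernheim and Whinston (1990), relies on punishments. In their benchmark with identical markets, identical firms and constant returns, contact is irrelevant. Our mechanism works with myopic firms and also under those three conditions. For the static theory of Cournot networks, see Bimpikis et al. (2019).

Section 2 sets out the model and Section 3 treats general networks. Section 4 solves some regular networks, Section 5 compares all networks, and Section 6 concludes. Proofs are in the appendix.

## 2 Model

There are $M$ markets, indexed by $m,n$, and $J$ firms, indexed by $i,j$. A set $E$ of links $e=(m,j)$ records who can sell where. Firm $j$ serves a set $\mathcal M_j$ of $M_j$ markets, and market $m$ is served by a set $\mathcal J_m$ of $J_m$ firms. **Throughout, a network has $M_j\ge2$ and $J_m\ge1$ for all $j$ and $m$.**

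For a vector $h\in\mathbb R^E$ we write

$$h^{m\cdot}=\sum_{j\in\mathcal J_m}h^{mj},\qquad h^{\cdot j}=\sum_{m\in\mathcal M_j}h^{mj},\qquad h^{m|n}=\sum_{j\in\mathcal J_m\cap\mathcal J_n}h^{mj}.$$

In formulas indexed by $e$, the letters $m$ and $j$ denote the two ends of $e$.

Given quantities $q_t\in\mathbb R^E$, the price in market $m$ is

$$p_t^m=\alpha_m-b_mq_t^{m\cdot}+\varepsilon_t^m,\qquad \alpha_m,b_m>0. \tag{1}$$

The cost of firm $j$ is

$$\xi_t^j\,q_t^{\cdot j}+\frac{c_j}{2}(q_t^{\cdot j})^2,\qquad \xi_t^j=\sum_{n\in\mathcal M_j}\theta_t^n,\qquad c_j\ge0. \tag{2}$$

The local shock $\theta_t^n$ may be an input price, or advance orders that use up capacity. The firms in market $n$ see it before producing. The vectors $(\theta_t,\varepsilon_t)$ are i.i.d., bounded and of mean zero, with $\mathbb E\,\theta_t\theta_t^\top=\sigma^2I$, $\sigma>0$, and $\mathbb E\,\theta_t\varepsilon_t^\top=0$.

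At the end of period $t$, firm $j$ believes that selling $q$ in market $m$ yields the expected price $a_t^e-B_t^eq$. In period $t+1$ it maximizes perceived current profit. Like the derivations in Kreuzmair (2024), we use the first-order conditions and do not impose nonnegativity on quantities or prices.

The shock $\theta^m$ also hits every rival in market $m$, so it is an obviously invalid instrument there. In the spirit of Hausman (1996), the firm uses information from its other markets:

$$z_t^{mj}=\xi_t^j-\theta_t^m .$$

With bars for sample means and $\operatorname{cov}_t$ for sample covariances over periods $1,\dots,t$, its estimates are

$$B_t^e=\left[-\frac{\operatorname{cov}_t(z^e,p^m)}{\operatorname{cov}_t(z^e,q^e)}\right]_t,\qquad a_t^e=\bar p_t^m+B_t^e\,\bar q_t^e. \tag{3}$$

Here $[\cdot]_t$ is the projection on $[\underline B,\overline B\,t^{1/4}]$, where $0<\underline B<\min_mb_m$ and $\overline B\ge\underline B$. If the denominator vanishes, we set $B_t^e=\underline B$. Initial beliefs $a_0^e\in\mathbb R$ and $B_0^e\ge\underline B$ are arbitrary. If $\theta$ is removed and $B_t^e$ is fixed at $b_m$, then (3) is the recursive least squares rule of Kreuzmair (2024).

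We call the economy *homogeneous* if $\alpha_m=\alpha$, $b_m=b$ and $c_j=c$ for all $m$ and $j$.

## 3 General Network

### Firm decisions

The first-order conditions are

$$a_t^e-2B_t^eq_{t+1}^e=\xi_{t+1}^j+c_jq_{t+1}^{\cdot j}. \tag{4}$$

Put $w_t^e=1/(2B_t^e)$ and $F^e(w)=w^e/(1+c_jw^{\cdot j})$. Solving (4) gives

$$q_{t+1}^e=\hat q_{t+1}^e-y_t^e\,\xi_{t+1}^j,\qquad y_t=F(w_t), \tag{5}$$

where the planned quantity $\hat q_{t+1}$ is known at time $t$. The *response* $y_t^e$ measures how much the firm cuts sales on link $e$ when its cost rises.

### Dynamics of firm beliefs

For firms $i,j$ that share a market, define

$$\Gamma_{ij}=|\mathcal M_i\cap\mathcal M_j|-1,\qquad \gamma_j=\Gamma_{jj}=M_j-1.$$

Then $\mathbb E\,z_t^{mj}\xi_t^i=\sigma^2\Gamma_{ij}$ for $i,j\in\mathcal J_m$.

**Definition 3.1 (Multimarket contact).** A network has multimarket contact if two distinct firms share at least two markets.

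The slope estimates are governed by the average past response $x_t=\frac1t\sum_{s=0}^{t-1}y_s$, which satisfies

$$x_{t+1}=x_t+\frac{y_t-x_t}{t+1}. \tag{6}$$

Define

$$\pi^e(x)=\frac{2b_m}{\gamma_j}\sum_{i\in\mathcal J_m}\Gamma_{ij}x^{mi}=\frac{2b_m}{\gamma_j}\sum_{n\in\mathcal M_j\setminus\{m\}}x^{m|n},\qquad \mu^j(x)=1-c_jx^{\cdot j}.$$

For strictly positive $x$, let $\omega^e(x)=x^e/\pi^e(x)\le 1/(2b_m)$ and $\Phi(x)=F(\omega(x))$.

**Proposition 3.1.** *Almost surely, $w_t=\omega(x_t)+O(t^{-1/8})$. Moreover,*

$$y_t=\Phi(x_t)+O(t^{-1/8}),\qquad y_t^e\ge\big(1-O(t^{-1/8})\big)\Phi^e(x_t). \tag{7}$$

*Proof.* See Appendix A.2. □

### Convergence and analysis

The process (6) descends the convex quadratic function

$$\Psi(x)=\sum_mb_m\sum_{n\ne m}(x^{m|n})^2+\sum_j\gamma_j\Big(\frac{c_j}{2}(x^{\cdot j})^2-x^{\cdot j}\Big), \tag{8}$$

whose partial derivatives are $\partial_e\Psi=\gamma_j(\pi^e-\mu^j)$. If every $\Gamma_{ij}$ were increased by one, $-\sigma^2\Psi(x)$ would be the contribution of the responses $x$ to expected *joint* profit. Apart from this shift, firms adjust their responses in the direction a cartel would choose.

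**Theorem 1 (Convergence).** *In the model of Section 2, the following holds almost surely. The responses $y_t$ converge to a minimizer $x_*$ of $\Psi$ over $\mathbb R_+^E$, and*

$$\frac{b_m}{B_t^e}\longrightarrow v^e=\frac{\gamma_jx_*^e}{\sum_{i\in\mathcal J_m}\Gamma_{ij}x_*^{mi}}, \tag{9}$$

*where every denominator is positive. Planned quantities $\hat q_t$ and average quantities $\bar q_t$ converge to the unique solution $q_*$ of*

$$b_mq^e=v^e\big(\alpha_m-b_mq^{m\cdot}-c_jq^{\cdot j}\big),\qquad e\in E. \tag{10}$$

*Average prices converge to $p_*^m=\alpha_m-b_mq_*^{m\cdot}$.*

*Proof.* See Appendix A.3. □

The program (8) does not involve the size of the shocks. Its minimizer is unique if each matrix $(\Gamma_{ij})_{i,j\in\mathcal J_m}$ is nonsingular. Otherwise the limit may depend on the sample path, and all results below hold for every possible limit.

With $v\equiv1$, equation (10) defines the Cournot-Nash quantities $q_N$ of the economy without shocks, with prices $p_N$. In general, firm $j$ acts in market $m$ like a fraction $v^{mj}$ of a Cournot competitor.

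**Definition 3.2 (Effective competitors).** The effective number of competitors in market $m$ is $N_m=v^{m\cdot}$. Its average over markets is $\bar N$.

**Theorem 2 (Multimarket Contact).** *Every limit in Theorem 1 has the following properties.*

1. *$0\le v^e\le1$ and $1\le N_m\le J_m$.*
2. *All slopes are learned correctly if and only if there is no multimarket contact.*
3. *Without multimarket contact, $q_*=q_N$. With multimarket contact, and provided all entries of $q_N$ are positive,*
$$\sum_m\frac{\alpha_m}{b_m}p_*^m>\sum_m\frac{\alpha_m}{b_m}p_N^m .$$

*Proof.* See Appendix A.4. □

In a homogeneous economy with positive Cournot-Nash quantities, any multimarket contact therefore raises the average price above its Cournot-Nash level.

## 4 Networks with a special structure

In this section the economy is homogeneous. Define the strictly decreasing function

$$P(N)=\alpha\,\frac{b/N+cM/J}{b+b/N+cM/J}. \tag{11}$$

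This is the Cournot-Nash price when each market has $N$ firms and all firms serve equally many markets. The value $P(1)$ is the price that maximizes joint profit on the complete network.

### 4.1 Uniform contact and the complete network

**Proposition 4.1.** *Suppose that $M_j=d$ and $J_m=k$ for all $j,m$, and that*

$$\chi=\frac1{d-1}\sum_{i\in\mathcal J_m}\Gamma_{ij}$$

*is the same on every link $(m,j)$. Then $N_m=k/\chi$ and $p_*^m=P(k/\chi)$ in every market.*

*Proof.* See Appendix A.5. □

On the complete network, $k=\chi=J$. The limit price is the cartel price $P(1)$, however many firms there are.

More generally, suppose that each firm serves $d$ markets and each pair of markets has $\lambda\ge1$ firms in common. Then $\chi=\lambda$ and $k(d-1)=\lambda(M-1)$, so

$$N_m=\frac{M-1}{d-1}. \tag{12}$$

The number of firms has dropped out. The case $\lambda=1$ is called a *Steiner system*.

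### 4.2 Speed of learning in symmetric networks

With known slopes, Kreuzmair (2024) finds that the slowest deviations are those with zero total in every market and every firm. They decay like $t^{-1/2}$ in the deterministic dynamics. When slopes are learned, such deviations can be far more persistent.

**Proposition 4.2.** *Suppose that $M_j=J_m=d$ for all $j,m$, and that any two firms share exactly $\lambda$ markets, where $2\le\lambda<d$. Then $x_*$ is unique. On vectors $h$ with $h^{m\cdot}=h^{\cdot j}=0$ for all $m,j$, the Jacobian of $\Phi(x)-x$ at $x_*$ is multiplication by $-\kappa$, where*

$$\kappa=\frac{d-\lambda}{\lambda(d-1)}<\frac1\lambda .$$

*Proof.* See Appendix A.5. □

In the linearized noise-free version of (6), these deviations decay like $t^{-\kappa}$. If $M=J\ge4$ and each firm is absent from one market, a different one for each firm, then $\kappa=1/(M-2)^2$.

## 5 Comparing networks

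The next inequality holds without homogeneity.

**Proposition 5.1.** *For every limit in Theorem 1 and every market $m$,*

$$\sum_{n\ne m}(v^{m|n})^2\;\le\;\sum_{n\ne m}v^{m|n}\;=\;\sum_{j\in\mathcal J_m}(M_j-1)v^{mj}\;\le\;M-1. \tag{13}$$

*Proof.* See Appendix A.6. □

If each firm in market $m$ serves at least a fraction $\phi$ of the other markets, then $N_m\le1/\phi$. No amount of entry by such firms lifts this ceiling.

Let $d_*$ be the positive root of $Jd(d-1)=M(M-1)$, and put $N_*=Jd_*/M$.

**Theorem 3 (Limits to Competition).** *Consider a homogeneous economy with $M$ markets and $J$ firms. For every network and every limit in Theorem 1, the average price $\bar p_*=\frac1M\sum_mp_*^m$ satisfies $\bar p_*\ge P(\bar N)$. Moreover:*

1. *$\bar N\le N_*\le\sqrt J+J/M$. Hence $\bar p_*\ge P(N_*)$, with equality if and only if the network is a Steiner system.*
2. *We have*
$$\bar N\le\frac{1+\sqrt J}{2}+\frac{J(J-1)}{M}.$$
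*If $J\ge4$ is a square, there are networks with $M\to\infty$ along which $\bar N\to(1+\sqrt J)/2$ and $\bar p_*\to P\big((1+\sqrt J)/2\big)$.*

*Proof.* See Appendix A.6. □

For a prime power $r$, the projective plane of order $r$ is a Steiner system with $M=J=r^2+r+1$ and $N_*=r+1$. Take $r=2$ and $c=0$, so that there are seven firms and seven markets. With known slopes, the complete network gives the price $\alpha/8$. With learned slopes it gives $\alpha/2$. The lowest average price any network can then deliver is $\alpha/4$, and it is reached by deleting 28 of the 49 links.

## 6 Conclusion

When firms estimate slopes from cost variation in their other markets, the network determines what they learn about their own market power. Learning converges in our model, but all slopes are learned correctly only if rivals never meet twice. Adding links creates both competitors and repeated contact. In a homogeneous economy with at least as many markets as firms, this tradeoff limits average effective competition to the order of $\sqrt J$.

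The convergence proof uses the instrumental variables estimator and the equal variance of the local shocks. It does not cover ordinary least squares, binding sign constraints, or firms that also use the shocks to forecast prices. These cases remain open.

## A Appendix

We write $|\cdot|$ for the Euclidean norm and $K$ for constants that may change from line to line. We regard $\alpha$ and $\varepsilon_t$ as vectors on links by repeating each market's entry.

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the average of $t$ uniformly bounded martingale differences is almost surely $O(t^{-3/8})$. This is the only probabilistic fact we use.

### A.1 Quantities are stable for arbitrary slope estimates

Define symmetric positive semidefinite matrices $S$ and $C$ by $(Sq)^e=b_mq^{m\cdot}$ and $(Cq)^e=c_jq^{\cdot j}$. Put

$$H_t=2\operatorname{diag}B_t+C,\qquad R=S+\tfrac12C,\qquad A_t=\tfrac12I+H_t^{-1}R.$$

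The matrix $H_t^{-1}$ is positive definite with norm at most $1/(2\underline B)$.

**Lemma A.1.** *Suppose that $u_{t+1}=u_t+(f_t-A_tu_t)/(t+1)$ for $t\ge1$. There is a $K$, depending only on $R$ and $\underline B$, such that*

$$\sup_t|u_t|\le K\big(|u_1|+\sup_t|f_t|\big),\qquad \limsup_t|u_t|\le K\limsup_t|f_t|.$$

*Proof.* Let $r_t=R^{1/2}u_t$. Then

$$r_{t+1}=\Big(I-\frac{\frac12I+R^{1/2}H_t^{-1}R^{1/2}}{t+1}\Big)r_t+\frac{R^{1/2}f_t}{t+1}.$$

The matrix in parentheses is symmetric. After a time $t_0$ depending only on $R$ and $\underline B$, its eigenvalues lie in $[0,1-\frac1{2(t+1)}]$.

A nonnegative sequence with $s_{t+1}\le(1-\frac1{2(t+1)})s_t+\frac{\phi_t}{t+1}$ for $t\ge t_0$ satisfies $s_t\le\max\{s_{t_0},2\sup\phi_t\}$ for $t\ge t_0$, and $\limsup s_t\le2\limsup\phi_t$. The first $t_0$ steps contribute a bounded factor. This gives both bounds for $r_t$. The same scalar fact applied to

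$$u_{t+1}=\Big(1-\frac1{2(t+1)}\Big)u_t+\frac{f_t-H_t^{-1}R^{1/2}r_t}{t+1}$$

gives them for $u_t$. □

By (4), $\hat q_{t+1}=H_t^{-1}a_t$. Using (1), (3) and $\operatorname{diag}B_t=(H_t-C)/2$, we obtain for $t\ge1$

$$\hat q_{t+1}=(I-A_t)\bar q_t+H_t^{-1}(\alpha+\bar\varepsilon_t). \tag{14}$$

Let $\tilde q_t=\frac1t\sum_{s\le t}\hat q_s$ and $\zeta_t=\bar q_t-\tilde q_t$. Since $0<y_t^e\le1/(2\underline B)$, equation (5) shows that $\zeta_t$ is an average of uniformly bounded martingale differences. By (14),

$$\tilde q_{t+1}=\tilde q_t+\frac{f_t-A_t\tilde q_t}{t+1},\qquad f_t=H_t^{-1}(\alpha+\bar\varepsilon_t)+(I-A_t)\zeta_t. \tag{15}$$

Lemma A.1 now bounds $\tilde q_t$ by a deterministic constant. The same follows for $\bar q_t$, $\hat q_t$, $q_t$ and $p_t$.

### A.2 Proof of Proposition 3.1

For $0\le w^e\le1/(2\underline B)$, we have

$$F^e(w)=w^e\mu^j(F(w)),\qquad \mu^j(F(w))=\frac1{1+c_jw^{\cdot j}}\ge\mu_0, \tag{16}$$

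where $\mu_0=\min_j(1+c_jM_j/(2\underline B))^{-1}>0$. The upper truncation gives $y_t^e\ge\mu_0t^{-1/4}/(2\overline B)$ for $t\ge1$. Averaging, and using that $\mu^j$ is affine,

$$x_t^e\ge t^{-1/4}/K,\qquad \mu^j(x_t)\ge\mu_0. \tag{17}$$

By (5), the conditional mean of $z_s^{mj}q_s^{mi}$ given the past is $-\sigma^2\Gamma_{ij}y_{s-1}^{mi}$. The conditional means of $z_s^e$ and $z_s^e\varepsilon_s^m$ are zero. All these variables are uniformly bounded, so almost surely

$$\operatorname{cov}_t(z^e,q^e)=-\sigma^2\gamma_jx_t^e+O(t^{-3/8}),\qquad \operatorname{cov}_t(z^e,p^m)=\tfrac12\sigma^2\gamma_j\pi^e(x_t)+O(t^{-3/8}).$$

By (17) and $\pi^e(x_t)\ge2b_mx_t^e$, the untruncated estimate in (3) equals $(1+O(t^{-1/8}))/(2\omega^e(x_t))$. Since $1/(2\omega^e)\ge b_m>\underline B$, the lower truncation eventually stops binding. Thus, for large $t$,

$$w_t^e=\max\Big\{\big(1+O(t^{-1/8})\big)\omega^e(x_t),\ \frac{t^{-1/4}}{2\overline B}\Big\}.$$

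Hence $w_t=\omega(x_t)+O(t^{-1/8})$ and $w_t^e\ge(1-O(t^{-1/8}))\omega^e(x_t)$. The denominators of $F^e(w_t)$ and $F^e(\omega(x_t))$ are at least one and differ by $O(t^{-1/8})$. This gives (7). □

### A.3 Proof of Theorem 1

Fix a sample path on which Proposition 3.1 holds and $\zeta_t,\bar\varepsilon_t\to0$. Constants may depend on this path.

When all $c_j=0$, the map $\Phi$ has the form of the multiplicative algorithm of Daube-Witherspoon and Muehllehner (1986). Step 4 borrows the use of an entropy distance from the analysis of such algorithms (Eggermont, 1990).

Write

$$\mathcal E(h)=h^\top(\nabla^2\Psi)h=2\sum_mb_m\sum_{n\ne m}(h^{m|n})^2+\sum_j\gamma_jc_j(h^{\cdot j})^2 .$$

From the definition of $\pi^e$,

$$|\pi^e(h)|+|c_jh^{\cdot j}|\le K\sqrt{\mathcal E(h)}. \tag{18}$$

**Step 1: Descent.** For strictly positive $x$, put $\Delta=\Phi(x)-x$ and

$$\nu^j=\mu^j(\Phi(x))=\mu^j(x)-c_j\Delta^{\cdot j}.$$

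By (16), $\Phi^e=\omega^e\nu^j$, while $x^e=\omega^e\pi^e$. Therefore

$$\Delta^e=\omega^e(\nu^j-\pi^e), \tag{19}$$

and

$$\nabla\Psi(x)^\top\Delta=-\sum_e\gamma_j\frac{(\Delta^e)^2}{\omega^e}-\sum_j\gamma_jc_j(\Delta^{\cdot j})^2\le-2\underline B|\Delta|^2 .$$

Let $\Delta_t,\nu_t$ denote the values at $x_t$. The sequences $x_t$ and $y_t$ are bounded, so (6) and (7) give

$$\Psi(x_{t+1})\le\Psi(x_t)-\frac{2\underline B|\Delta_t|^2}{t+1}+Kt^{-9/8}.$$

Summing,

$$\sum_t|\Delta_t|^2/t<\infty. \tag{20}$$

**Step 2: The gradient converges.** Let $g^e(x)=x^e(\mu^j(x)-\pi^e(x))$. By (19), $g^e=\pi^e\Delta^e+c_jx^e\Delta^{\cdot j}$, so $\sum_t|g(x_t)|^2/t<\infty$.

The map $g$ is polynomial and $|x_{t+1}-x_t|\le K/t$. If $|g(x_t)|\ge2\epsilon$, then $|g(x_s)|\ge\epsilon$ for $t\le s\le(1+\epsilon/K)t$. Each such interval contributes at least a fixed positive amount to the convergent sum. Hence $g(x_t)\to0$.

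Every limit point $x$ of the sequence thus has $\partial_e\Psi(x)=0$ on its support. If two limit points $x,x'$ have the same support, then

$$\mathcal E(x-x')=(x-x')^\top\big(\nabla\Psi(x)-\nabla\Psi(x')\big)=0,$$

and (18) shows that they have the same $\pi$ and $\mu$. So $(\pi,\mu)$ takes finitely many values on the set of limit points. That set is connected, because the sequence is bounded and its steps tend to zero. Consequently $\pi(x_t)\to\pi_*$ and $\mu(x_t)\to\mu_*$ for some $\pi_*,\mu_*$. By (17), $\mu_*^j\ge\mu_0$.

**Step 3: Limit points are minimizers.** Suppose that $\pi_*^e<\mu_*^j$ on some link. By (7),

$$\frac{y_t^e}{x_t^e}\ge\big(1-O(t^{-1/8})\big)\frac{\nu_t^j}{\pi^e(x_t)}.$$

There is then an $\epsilon>0$ such that this ratio is at least $1+\epsilon$ at all large $t$ with $|\Delta_t|\le\epsilon$. At these times $x_{t+1}^e\ge(1+\frac{\epsilon}{t+1})x_t^e$. At all other times $x_{t+1}^e\ge(1-\frac1{t+1})x_t^e$, and by (20) the sum of $1/t$ over those times is finite. Hence $x_t^e\to\infty$, a contradiction.

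Thus $\pi_*^e\ge\mu_*^j\ge\mu_0$ on every link. Each limit point satisfies $\partial_e\Psi\ge0$ and $x^e\partial_e\Psi=0$, so it minimizes the convex function $\Psi$ over $\mathbb R_+^E$.

**Step 4: There is only one limit point.** Fix a limit point $x_*$ and define

$$D(x)=\sum_e\gamma_j\pi_*^e\Big(x^e-x_*^e-x_*^e\log\frac{x^e}{x_*^e}\Big),$$

omitting the logarithmic term when $x_*^e=0$. For strictly positive $x$ we have $D(x)\ge0$, and $D(x)\to0$ if and only if $x\to x_*$. The first two derivatives of $D$ are bounded near $x_*$.

Put $h=x-x_*$. By (19),

$$\nabla D(x)^\top\Delta=\sum_e\gamma_jh^e(\nu^j-\pi^e(x))\frac{\pi_*^e}{\pi^e(x)}.$$

Decompose

$$\nu^j-\pi^e(x)=-(\pi_*^e-\mu_*^j)+\rho^e,\qquad \rho^e=-\pi^e(h)-c_jh^{\cdot j}-c_j\Delta^{\cdot j}.$$

The first term contributes a nonpositive amount, because $h^e(\pi_*^e-\mu_*^j)=x^e(\pi_*^e-\mu_*^j)\ge0$. For the second,

$$\sum_e\gamma_jh^e\rho^e=-\mathcal E(h)-\sum_j\gamma_jc_jh^{\cdot j}\Delta^{\cdot j}.$$

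Write $\mathcal E=\mathcal E(h)$. Near $x_*$, inequality (18) gives $|\rho|\le K(\sqrt{\mathcal E}+|\Delta|)$ and $|\pi_*^e/\pi^e(x)-1|\le K\sqrt{\mathcal E}$. Therefore

$$\nabla D(x)^\top\Delta\le-\mathcal E+K\sqrt{\mathcal E}\,|\Delta|+K|h|\sqrt{\mathcal E}\big(\sqrt{\mathcal E}+|\Delta|\big).$$

When $K|h|\le\frac12$, the right side is at most a constant times $|\Delta|^2$. So there is an $\epsilon_0>0$ such that, for large $t$, $D(x_t)<\epsilon_0$ implies

$$D(x_{t+1})\le D(x_t)+K\big(|\Delta_t|^2/t+t^{-9/8}\big).$$

The error terms are summable by (20). Given $\epsilon<\epsilon_0$, choose a large $t$ at which both $D(x_t)$ and the sum of the remaining errors are below $\epsilon/2$. By induction, $D(x_s)<\epsilon$ for all $s\ge t$. Hence $x_t\to x_*$.

Proposition 3.1 now gives $w_t^e\to w_*^e=x_*^e/\pi_*^e$, which is (9) because $b_m/B_t^e=2b_mw_t^e$. Thus $y_t=F(w_t)$ converges. Its limit is that of its averages, namely $x_*$.

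**Step 5: Quantities.** Let $W_t=\operatorname{diag}w_t$ and $W_*=\operatorname{diag}w_*$. A product of two positive semidefinite matrices has nonnegative eigenvalues. Hence

$$H_t^{-1}=(I+W_tC)^{-1}W_t\longrightarrow(I+W_*C)^{-1}W_*.$$

For the same reason, equation (10), which reads $(I+2W_*(S+C))q=2W_*\alpha$, has a unique solution $q_*$. Moreover,

$$(I+W_tC)\big(A_tq_*-H_t^{-1}\alpha\big)=\tfrac12q_*+W_t(S+C)q_*-W_t\alpha\longrightarrow0 .$$

By (15), $u_t=\tilde q_t-q_*$ satisfies the recursion of Lemma A.1 with forcing term $f_t-A_tq_*\to0$. Thus $\tilde q_t\to q_*$ and $\bar q_t\to q_*$. Equation (14) gives $\hat q_t\to q_*$, and (1) gives $\bar p_t\to p_*$. □

### A.4 Proof of Theorem 2

*Part 1.* For $i,j\in\mathcal J_m$ we have $0\le\Gamma_{ij}\le\gamma_j$. By (9), $x_*^{m\cdot}>0$ and $x_*^{mj}/x_*^{m\cdot}\le v^{mj}\le1$. Sum over $j$.

*Part 2.* Without contact, the denominator in (9) equals the numerator, so $v\equiv1$. Suppose instead that $i\ne j$ share $m$ and another market. If $v^{mi}=1$, then $x_*^{mi}>0$, and $\Gamma_{ij}>0$ forces $v^{mj}<1$. So $v\not\equiv1$.

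*Part 3.* The first claim follows from Part 2. Suppose that there is contact and that all entries of $q_N$ are positive. If $q_*=q_N$, then (10) gives $q_N^e=v^eq_N^e$ on every link, contradicting Part 2. Hence $q_*\ne q_N$.

By (10), $q_*^e=0$ when $v^e=0$. Multiplying the remaining equations by $q_*^e/v^e$ and summing,

$$\alpha^\top q_*=\sum_{e:\,v^e>0}\frac{b_m(q_*^e)^2}{v^e}+q_*^\top(S+C)q_*. \tag{21}$$

The strictly concave function

$$U(q)=2\alpha^\top q-\sum_eb_m(q^e)^2-q^\top(S+C)q$$

is maximized at $q_N$, with value $\alpha^\top q_N$. Since $v^e\le1$, equation (21) gives $\alpha^\top q_*\le U(q_*)<\alpha^\top q_N$. Finally, $\sum_m(\alpha_m/b_m)p^m=\sum_m\alpha_m^2/b_m-\alpha^\top q$. □

### A.5 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* The constant vector with entries $x_0=1/(2b\chi+cd)$ has $\pi^e=\mu^j=2b\chi x_0$, so the gradient of $\Psi$ vanishes there. Any minimizer $x_*$ differs from it by a vector $h$ with $\mathcal E(h)=0$. Then $\pi(h)=0$, $ch^{\cdot j}=0$, and

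$$(d-1)h^{m\cdot}=\sum_{n\ne m}h^{m|n}=0.$$

Therefore $v^e=x_*^e/(\chi x_0)$, $v^{m\cdot}=k/\chi$ and $cv^{\cdot j}=cd/\chi$. The vector

$$q^e=\frac{\alpha v^e}{b+bk/\chi+cd/\chi}$$

solves (10). Since $d=kM/J$, its prices equal $P(k/\chi)$. □

*Proposition 4.2.* In each market, $(\Gamma_{ij})=(d-\lambda)I+(\lambda-1)\mathbf 1\mathbf 1^\top$ is positive definite, and $\chi=\lambda$. So $x_*$ is the constant vector above, with $\pi_*=\mu_*=2b\lambda x_0$.

For $h$ as stated, $\pi^e(h)=2b\frac{d-\lambda}{d-1}h^e$. The derivative of $\omega$ in direction $h$ is therefore

$$\frac h{\pi_*}-\frac{x_0\pi(h)}{\pi_*^2}=\frac{(1-\kappa)h}{\pi_*}.$$

On vectors with zero firm totals, the derivative of $F$ at $w_*$ is multiplication by $\mu_*$. Hence the derivative of $\Phi$ in direction $h$ is $(1-\kappa)h$. □

### A.6 Proofs of Proposition 5.1 and Theorem 3

*Proposition 5.1.* The middle equality in (13) holds because firm $j$ appears in $v^{m|n}$ for exactly $M_j-1$ markets $n\ne m$. In the next two displays we omit firms with $x_*^{mj}=0$, for which $v^{mj}=0$. By Cauchy–Schwarz,

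$$(v^{m|n})^2\le x_*^{m|n}\sum_{j\in\mathcal J_m\cap\mathcal J_n}\frac{(v^{mj})^2}{x_*^{mj}}.$$

Summing over $n\ne m$ and using (9),

$$\sum_{n\ne m}(v^{m|n})^2\le\sum_{j\in\mathcal J_m}\frac{(v^{mj})^2}{x_*^{mj}}\sum_{n\in\mathcal M_j\setminus\{m\}}x_*^{m|n}=\sum_{j\in\mathcal J_m}\gamma_jv^{mj}.$$

This is the first inequality. With $s=\sum_{n\ne m}v^{m|n}$, a second use of Cauchy–Schwarz gives $s^2\le(M-1)s$, which is the last one. □

*Theorem 3: the price bound.* Let $Q=\sum_eq_*^e$. Apply Cauchy–Schwarz to the link, market and firm sums in (21). Since $\sum_ev^e=M\bar N$,

$$\alpha Q\ge Q^2\Big(\frac b{M\bar N}+\frac bM+\frac cJ\Big).$$

Thus $Q/M\le\alpha/(b/\bar N+b+cM/J)$, and $\bar p_*=\alpha-bQ/M\ge P(\bar N)$.

*Part 1.* The argument is a weighted version of the count of Kővári et al. (1954) and Reiman (1958) for graphs without four-cycles. Inequality (13) lets us apply it to every graph.

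Put $V_j=v^{\cdot j}\le M_j$, with mean $\bar V=M\bar N/J$. By convexity, and by (13) summed over $m$,

$$J\bar V(\bar V-1)\le\sum_jV_j(V_j-1)\le\sum_jV_j(M_j-1)\le M(M-1). \tag{22}$$

Hence $\bar V\le d_*$ and $\bar N\le N_*$. Also $J(d_*-1)^2\le M^2$, which gives $N_*\le\sqrt J+J/M$.

If $\bar p_*=P(N_*)$, then $\bar N=N_*$ and (22) holds with equality throughout. The first equality gives $V_j=d_*$ for all $j$. The second gives $M_j=V_j$, so $v\equiv1$. By Theorem 2, each pair of markets has at most one common firm. The third gives $\sum_jM_j(M_j-1)=M(M-1)$, so each pair has exactly one. The network is a Steiner system.

Conversely, a Steiner system has $Jd(d-1)=M(M-1)$, so $d=d_*$. By Proposition 4.1 and (12), every price equals $P((M-1)/(d_*-1))=P(N_*)$.

*Part 2.* We adapt the singular value argument that Koolen and Moulton (2001) use for graph energy. Let $T$ be the $M\times M$ matrix with entries $T_{mn}=v^{m|n}$, including the diagonal $T_{mm}=N_m\le J$. It is a sum of $J$ matrices of rank at most one, one for each firm. Let $s_1\ge\dots\ge s_J\ge0$ list its nonzero singular values, padded with zeros. By (13),

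$$\sum_{i}s_i^2=\sum_{m,n}T_{mn}^2\le\mathbf 1^\top T\mathbf 1+\sum_m(N_m^2-N_m)\le Ms_1+(J-1)M\bar N .$$

Equivalently,

$$\Big(s_1-\frac M2\Big)^2+\sum_{i\ge2}s_i^2\le\frac{M^2}4+(J-1)M\bar N .$$

Since $\bar N\ge1$ and $M\bar N=\operatorname{tr}T\le\sum_is_i$, Cauchy–Schwarz yields

$$\Big(\bar N-\frac12\Big)^2\le\frac J4+\frac{J(J-1)}M\bar N .$$

This can be written as

$$\Big(\bar N-\frac{1+\sqrt J}2\Big)\Big(\bar N+\frac{\sqrt J-1}2\Big)\le\frac{J(J-1)}M\bar N .$$

The second factor on the left is at least $\bar N$, which proves the bound.

For sharpness, let $J=k^2$ with $k\ge2$. For each set of $k$ firms, create $r$ markets served by exactly that set. Each firm then serves $d=r\binom{J-1}{k-1}$ markets, and any two firms share $d(k-1)/(J-1)=d/(k+1)$ markets. Proposition 4.1 applies with

$$\chi=1+(k-1)\frac{d/(k+1)-1}{d-1}\longrightarrow\frac{2k}{k+1}\qquad(r\to\infty).$$

Thus $\bar N=k/\chi\to(k+1)/2$, and $\bar p_*=P(\bar N)$ along the whole sequence. □
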